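# Bi-invariant Geodesic Regression in the Large: Existence, Uniqueness, and Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bi-invariant geodesic regression fits a translated one-parameter subgroup to data in a Lie group without reference to a coordinate frame. So far, it is known to be well posed only locally. We determine the groups on which it is well posed for all data. For the estimator of Schade, von Tycowicz, and Hanik, these are exactly the simply connected nilpotent groups. The normal equations of least squares also have a bi-invariant form that needs no metric, and they are uniquely solvable for all data exactly on the simply connected split solvable groups. On general groups, we give a uniqueness region with absolute constants that is unbounded along the largest split solvable normal subgroup. For rigid-body motions, we find the best linear condition on the rotation angles that ensures uniqueness. It holds for arbitrary translations, sample sizes, and sampling times.

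## 1. Introduction

Poses of joints, affine deformations, and Cholesky factors of covariance matrices are all elements of Lie groups. Their numerical values depend on reference frames, and a change of frame translates the data from the left or from the right. A fitted trend should follow such a change. Riemannian least squares [5] generally does not, because most Lie groups have no bi-invariant metric.

For this reason, Schade, von Tycowicz, and Hanik [14] introduced a bi-invariant estimator, which is defined by equations rather than by a minimization problem. Hanik and von Tycowicz [7] proved that these equations have a locally unique solution for sufficiently concentrated data and that an iteration converges to it. Their neighborhood depends on the group, the sample size, and the sampling times, and it involves remainder constants that are not computed. For rigid-body motions, it also requires small translations.

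Linear regression needs no such assumptions, so one would like to know when they are really necessary. Some global results are known for the bi-invariant mean. It is unique on simply connected nilpotent groups [2, Example 8.1.8], [3], and for rigid-body motions only the rotation parts matter [12]. Regression is harder because the velocity of the geodesic interacts with the residuals. Even for positive definite matrices the squared error is not geodesically convex, which led Hansen [8] to change the loss function.

In this work, we answer the question for two estimators: that of [14] (BI) and a metric-free form of least squares (LS). The latter is also bi-invariant, and it gives the critical points of the error in [5] whenever a bi-invariant metric exists. We prove the following.

* The BI equations have exactly one solution for all data if and only if the group is simply connected and nilpotent. The iteration of [14] then converges from every starting point. The LS equations have exactly one solution for all data if and only if the group is simply connected and split solvable. Finitely many linear systems then yield the solution (Theorem 4.6).
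* On a general group, the LS equations require concentration only modulo the largest split solvable normal subgroup, provided this subgroup is simply connected. The constants are explicit and independent of the dimension and the sample size (Theorem 4.2). No larger normal subgroup will do (Corollary 4.8).
* On SO(3) and SE(3), at most one LS solution satisfies $\omega+2\theta<\pi$. Here, $\omega$ is the angle swept by the geodesic and $\theta$ is the largest residual angle. Neither coefficient can be lowered (Theorem 4.3).

Section 2 presents the two estimators. Section 3 reduces existence and uniqueness to the invertibility of one linear operator, which we establish with a noncommutative version of the pairwise formula for the variance. Section 4 proves the theorems. Standard structure theory of Lie groups is used as in [1, 10].

## 2. Background and Problem Setting

### 2.1. Bi-invariant Geodesic Regression

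Let $G$ be a connected real Lie group with Lie algebra $\mathfrak g$. The geodesics of its canonical Cartan–Schouten connection are the curves $\gamma(t)=g\exp(t\xi)$. A *data set* is a pair $(\mathbf f,\mathbf t)\in G^N\times[0,1]^N$ in which **the $t_i$ are not all equal**. We write $\bar t$ for their mean and
$$\sigma^2:=\frac1N\sum_i(t_i-\bar t)^2,\qquad 0<\sigma\le \tfrac12 .$$

A *candidate* is a triple $\mathbf c=(g,\xi,\mathbf r)\in G\times\mathfrak g\times\mathfrak g^N$ with
$$f_i=\gamma(t_i)\exp(r_i),\qquad \gamma(t)=g\exp(t\xi).$$
We call $\xi$ its velocity and the $r_i$ its residuals. Including the residuals avoids choosing a branch of the logarithm. If $\exp$ is bijective, a candidate is simply a geodesic.

The estimator of [14] transports the residuals to the two endpoints by the inverted endpoint differentials of the geodesic, with weights $(1-t_i)^2$ and $t_i^2$, and requires both sums to vanish. Summing the series for these differentials in [7, Section 3.1] puts the equations in the form
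$$\sum_{i=1}^N F(t_i,\mathrm{ad}_\xi)\,r_i=0\in\mathfrak g^2,\tag{1}$$
where $F$ is
$$F^{\rm BI}(t,z):=\left((1-t)^2\frac{1-e^{z}}{1-e^{(1-t)z}},\ \ t^2\frac{1-e^{-z}}{1-e^{-tz}}\right).$$
An entry is zero when its weight is zero. We have $F^{\rm BI}(t,0)=(1-t,t)$, and all poles in $z$ are nonzero and purely imaginary. A candidate for which (1) is defined and holds with $F=F^{\rm BI}$ is a *BI fit*.

The iteration of [14] replaces the endpoints $g_j=\gamma(j)$, $j=0,1$, by $g_j\exp(\lambda v_j)$, where $(v_0,v_1)$ is the left-hand side of (1). As in [7], let $0<\mu_{\min}\le\mu_{\max}$ be the eigenvalues of
$$\mathbf H:=\sum_i(1-t_i,t_i)^T(1-t_i,t_i).$$

The definition in [14] is made on a neighborhood in which any two points are joined by a unique geodesic. It applies to all of $G$ precisely when $\exp$ is bijective. The following part of the Dixmier–Saito theorem [4, 13] shows that poles cannot occur in that case.

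**Lemma 2.1.** *If $\exp$ is injective, then $G$ is simply connected and solvable, and no $\mathrm{ad}_x$ has a nonzero purely imaginary eigenvalue.*

*Proof.* The group contains no circle. Its maximal compact subgroup is therefore trivial, so $G$ is contractible.

Suppose that, after rescaling, $\mathrm{ad}_x$ has the eigenvalue $2\pi \mathrm i$. Then there is $y\in\mathfrak g$ with $\mathrm{Ad}_{\exp x}y=y$ and $[x,y]\neq0$. Thus $\exp$ is constant on the nonconstant curve $s\mapsto\mathrm{Ad}_{\exp(sy)}x$, a contradiction. Finally, a nonzero Levi subalgebra would contain an element with a nonzero imaginary eigenvalue, in the compact part of its Cartan decomposition. ∎

We call $G$ *split solvable* if it is solvable and every $\mathrm{ad}_x$ has only real eigenvalues. Examples are nilpotent groups, the group of scalings and translations of $\mathbb R^n$, and the triangular matrices with positive diagonal.

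### 2.2. Least Squares Without a Metric

**Definition 2.2.** An *LS fit* is a candidate with
$$\sum_{i=1}^N r_i=0\qquad\text{and}\qquad\sum_{i=1}^N\int_0^{t_i}e^{s\,\mathrm{ad}_\xi}r_i\,\mathrm ds=0.\tag{2}$$

This is (1) with $F^{\rm LS}(t,z):=\bigl(1,\int_0^te^{sz}\,\mathrm ds\bigr)$. The second equation is equivalent to
$$\sum_i\int_0^{t_i}\mathrm{Ad}_{\gamma(s)}r_i\,\mathrm ds=0.\tag{3}$$
For a bi-invariant metric, (2) is Fletcher's gradient condition [5], written so that the metric no longer appears.

**Proposition 2.3.**

1. *Homomorphisms, left and right translations, inversion, and invertible affine changes of time take LS fits to LS fits.*
2. *Let $G$ carry a bi-invariant Riemannian metric. Suppose that no $f_i$ lies in the cut locus of $\gamma(t_i)$ and that the $r_i$ are the shortest residuals. Then (2) holds if and only if $\gamma$ is a critical point of $\frac12\sum_i\operatorname{dist}(\gamma(t_i),f_i)^2$ among geodesics.*

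*Proof.* 1. Homomorphisms and left translations clearly preserve (2). Right translation by $h$ applies $\mathrm{Ad}_{h^{-1}}$ to $\xi$ and to all $r_i$. Since $\sum r_i=0$, the lower limit in (3) can be replaced by any number, which settles changes of time.

For inversion, we may assume $g=e$. The new velocity is $-\xi$, and the new residuals are $-e^{t_i\mathrm{ad}_\xi}r_i$. Applying $\mathrm{ad}_\xi$ to the second equation of (2) and adding the first shows that they sum to zero. The substitution $s\mapsto t_i-s$ gives the second equation.

2. The left-trivialized fields of variations through geodesics are
$$J(t)=a+\int_0^te^{-s\,\mathrm{ad}_\xi}b\,\mathrm ds,\qquad a,b\in\mathfrak g.$$
The first variation is $-\sum_i\langle r_i,J(t_i)\rangle$. Since $\mathrm{ad}_\xi$ is skew-symmetric, it vanishes for all $a,b$ exactly when (2) holds. ∎

## 3. Preliminaries and Linear Reduction

### 3.1. The Normal Operator

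Let $Z,R_1,\dots,R_N$ be operators on a finite-dimensional real vector space $V$. Set $\Phi(X):=\int_0^1e^{sX}\,\mathrm ds$. If the $\Phi(R_i)$ are invertible, put
$$Q_i:=\Phi(R_i)^{-1},\qquad P_i:=Q_i+R_i=\Phi(-R_i)^{-1}.$$
Let $\mathcal J$ be the space of curves $J:\mathbb R\to V$ with $J''=-ZJ'$. It has dimension $2\dim V$. We define $\mathcal L=(\mathcal L_0,\mathcal L_1):\mathcal J\to V^2$ by
$$\mathcal L_0J:=\sum_iQ_iJ(t_i),\qquad \mathcal L_1J:=\sum_i\int_0^{t_i}e^{sZ}\bigl(R_iJ(s)+Q_iJ(t_i)\bigr)\,\mathrm ds.\tag{4}$$

The tuple $(Z,R_i)$ is *regular* if all $\Phi(R_i)$ and $\mathcal L$ are invertible. If a tuple preserves a flag of subspaces and is regular on each successive quotient, then it is regular, because all the maps involved are block triangular.

### 3.2. Lifting and Comparing Fits

We first show that fits lift through an abelian normal subgroup by a linear system. For means, solving in stages of this kind goes back to [2, 12].

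**Lemma 3.1.** *Let $A\cong\mathbb R^k$ be a closed normal subgroup of $G$ with Lie algebra $\mathfrak a$. Let $\bar{\mathbf c}=(\bar g,\bar\xi,\bar{\mathbf r})$ be an LS or BI fit of the projected data in $G/A$, and let $Z,R_i$ be the adjoint actions of $\bar\xi,\bar r_i$ on $\mathfrak a$. Assume that the $\Phi(R_i)$ are invertible and that no eigenvalue of $Z$ is a pole of any $F(t_i,\cdot)$.*

1. *There is a candidate $(g,\xi,\mathbf r)$ above $\bar{\mathbf c}$. Given one, all candidates above $\bar{\mathbf c}$ are parametrized bijectively by $J\in\mathcal J$ through*
$$\tilde\gamma(t)=\gamma(t)\exp J(t),\qquad\tilde r_i=r_i-Q_iJ(t_i).$$
2. *The fits among them are the solutions of a linear system*
$$\mathcal L^FJ=\sum_iF(t_i,\mathrm{ad}_\xi)r_i\in\mathfrak a^2 .$$
*The operator $\mathcal L^F$ depends only on $(\bar\xi,\bar{\mathbf r})$, and it does so continuously. In the LS case, $\mathcal L^F=\mathcal L$ and $\sum_iR_i=0$.*
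3. *If $\bar{\mathbf r}=0$ or $\mathfrak a$ is central, then $\mathcal L^FJ=\sum_iF(t_i,Z)J(t_i)$.*

*Proof.* For $x\in\mathfrak g$ and $u\in\mathfrak a$, the curve $\exp(t(x+u))\exp(-tx)$ has left logarithmic derivative $e^{t\,\mathrm{ad}_x}u\in\mathfrak a$. Since $\mathfrak a$ is abelian, integration gives
$$\exp(x+u)=\exp\bigl(\Phi(\mathrm{ad}_x)u\bigr)\exp x=\exp x\,\exp\bigl(\Phi(-\mathrm{ad}_x)u\bigr).\tag{5}$$
Thus $\exp$ maps the coset $\bar r_i\subset\mathfrak g$ bijectively onto the coset $\exp\bar r_i\subset G$. Every geodesic above $\bar\gamma$ therefore belongs to exactly one candidate above $\bar{\mathbf c}$.

These geodesics are $g\exp(a)\exp(t(\xi+\eta))$ with $a,\eta\in\mathfrak a$. By (5), they equal $\gamma(t)\exp J(t)$ with
$$J(t)=e^{-tZ}a+\int_0^te^{-sZ}\eta\,\mathrm ds,$$
which is the general element of $\mathcal J$. The formula for $\tilde r_i$ follows from $\exp\tilde r_i=\exp(-J(t_i))\exp r_i$ and (5).

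In the LS case, $\sum R_i=0$ because $\sum\bar r_i=0$. Moreover,
$$\mathrm{Ad}_{g^{-1}\tilde\gamma(s)}\tilde r_i=e^{s\,\mathrm{ad}_\xi}\bigl(r_i-Q_iJ(t_i)-R_iJ(s)\bigr).$$
Together with (3), this gives the stated system.

In the BI case, let $T=(\zeta-\mathrm{ad}_\xi)^{-1}$. Since $\mathrm{ad}_\eta T\,\mathrm{ad}_\eta=0$, the resolvent of $\mathrm{ad}_{\xi+\eta}$ is $T+T\,\mathrm{ad}_\eta T$. By Cauchy's formula,
$$E_i(\eta):=F(t_i,\mathrm{ad}_{\xi+\eta})-F(t_i,\mathrm{ad}_\xi)$$
is linear in $\eta$, takes values in $\mathfrak a^2$, vanishes on $\mathfrak a$, and depends on $\xi$ only through $\bar\xi$. Hence
$$\mathcal L^FJ=\sum_i\bigl(F(t_i,Z)Q_iJ(t_i)-E_i(\eta)r_i\bigr).$$
Under either assumption of part 3, we have $R_i=0$, $Q_i=I$, and $E_i(\eta)r_i=0$. ∎

The same operator compares two fits that need not be close. The underlying idea comes from free analysis, where an invertible derivative on block matrices implies injectivity [9, 11].

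**Lemma 3.2.** *Let $(g,\xi,\mathbf r)$ and $(\tilde g,\tilde\xi,\tilde{\mathbf r})$ be LS fits of the same data in the group of units of a finite-dimensional real associative algebra $\mathcal A$. Define operators on $\mathcal A$ by*
$$ZX:=\xi X-X\tilde\xi,\qquad R_iX:=r_iX-X\tilde r_i .$$
*Then $\sum R_i=0$. If $(Z,R_i)$ is regular, the two fits coincide.*

*Proof.* We have $e^{sZ}R_ie^{-sZ}X=(e^{s\,\mathrm{ad}_\xi}r_i)X-X(e^{s\,\mathrm{ad}_{\tilde\xi}}\tilde r_i)$. Therefore (2) gives
$$\sum_iR_i=0,\qquad\sum_i\int_0^{t_i}e^{sZ}R_ie^{-sZ}\,\mathrm ds=0 .$$
Set $D(t):=\gamma(t)^{-1}\tilde\gamma(t)=e^{-tZ}D(0)$ and $J:=D-1\in\mathcal J$. Both fits belong to the same data, so $D(t_i)=e^{r_i}e^{-\tilde r_i}=e^{R_i}1$. It follows that
$$Q_iJ(t_i)=R_i1=r_i-\tilde r_i .$$
Consequently, $\mathcal L_0J=0$ and
$$\mathcal L_1J=\sum_i\int_0^{t_i}e^{sZ}R_ie^{-sZ}D(0)\,\mathrm ds=0 .$$
Regularity gives $J=0$. Hence $\gamma=\tilde\gamma$ and $r_i=\tilde r_i$. ∎

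### 3.3. Invertibility of the Normal Operator

The slope in linear regression is determined because $\sum_{i,j}(t_i-t_j)^2>0$. The next identity replaces this fact in the noncommutative setting.

**Lemma 3.3.** *Let $P_i,Q_i$ be any operators such that $P_i-Q_i=R_i$ and $K:=\sum P_i=\sum Q_i$ is invertible. Define $\mathcal L$ by (4). If $\mathcal L_0J=0$, then*
$$\mathcal L_1J=\sum_{i,j}\int_{t_j}^{t_i}e^{sZ}P_iK^{-1}Q_j\bigl(J(s)-J(t_j)\bigr)\,\mathrm ds.\tag{6}$$

*Proof.* Put $u_j(s):=Q_j(J(s)-J(t_j))$. The assumption gives $\sum_ju_j(s)=KJ(s)$. Thus
$$R_iJ(s)+Q_iJ(t_i)=P_iJ(s)-u_i(s)=\sum_j\bigl(P_iK^{-1}u_j(s)-P_jK^{-1}u_i(s)\bigr).$$
Insert this into (4) and exchange $i$ and $j$ in the subtracted terms. ∎

Now let $V$ be Euclidean. For an invertible operator $T$, let $\angle T$ be the largest angle between $v\neq0$ and $Tv$. This is the operator angle of Wielandt and Gustafson [15, 6]. We also use the seminorm
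$$\Delta(X):=\min_{c\in\mathbb R}\|X-cI\|.$$
Four elementary facts are needed.

* **(A1)** We have $\angle(T_1T_2)\le\angle T_1+\angle T_2$ and $\angle T^{-1}=\angle T$.
* **(A2)** A sum or positively weighted integral of operators with angle at most $\beta<\pi/2$ is invertible and has angle at most $\beta$. Indeed, the nonzero vectors within angle $\beta$ of a given vector form a convex cone.
* **(A3)** We have $\angle e^X\le\Delta(X)$, because the direction of $e^{s(X-cI)}v$ moves with speed at most $\|X-cI\|$.
* **(A4)** If $X$ is skew-symmetric and $\|X\|\le2\beta<\pi$, then $\angle\Phi(X)\le\beta$.

To see (A4), note that $T=\Phi(X)$ is normal with eigenvalues $\zeta=e^{\mathrm i\tau}\sin(\tau)/\tau$, where $|\tau|\le\beta$. They satisfy $\operatorname{Re}\zeta=\tau\cot\tau\,|\zeta|^2\ge\beta\cot\beta\,|\zeta|^2$ and $|\zeta|\ge\sin(\beta)/\beta$. Hence
$$\langle v,Tv\rangle\ge\beta\cot\beta\,\|Tv\|^2\ge\cos\beta\,\|v\|\,\|Tv\|.$$

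**Lemma 3.4.** *Let $\sum_iR_i=0$. Each of the following conditions implies that $(Z,R_i)$ is regular.*

(a) $\Delta(Z)+3\max_i\Delta(R_i)<\pi/2$.

(b) *All operators are skew-symmetric, and $\|Z\|+2\max_i\|R_i\|<\pi$.*

*Proof.* (a) Let $\theta:=\max\Delta(R_i)$. By (A1)–(A3), the operators $\Phi(\pm R_i)$, $P_i$, $Q_i$, and $K$ are invertible with angle at most $\theta$. Suppose that $\mathcal LJ=0$, and set $b:=J'(1/2)$. Multiplying (6) by $e^{-Z/2}$ gives
$$0=\sum_{i,j}\int_{t_j}^{t_i}\int_{t_j}^{s}e^{(s-1/2)Z}P_iK^{-1}Q_je^{(1/2-u)Z}\,b\;\mathrm du\,\mathrm ds .$$
Each product of operators has angle at most $\Delta(Z)+3\theta<\pi/2$. For either order of $t_i$ and $t_j$, the iterated integral defines a nonnegative measure of mass $(t_i-t_j)^2/2$. Taking the inner product with $b$ therefore forces $b=0$. Thus $J$ is constant, and $KJ=\mathcal L_0J=0$ gives $J=0$.

(b) Let $\theta:=\max\|R_i\|$ and $c:=\frac\theta2\cot\frac\theta2$, with $c=1$ if $\theta=0$. The $\Phi(R_i)$ are invertible by (A4). The identity $z/(e^z-1)=\frac z2\coth\frac z2-\frac z2$ shows that $Q_i=C_i-R_i/2$, where $C_i$ is symmetric and $C_i\succeq cI$.

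Let $\hat{\mathcal L}$ be the operator (4) formed with $\hat Q_i:=cI-R_i/2$, and put $\hat P_i:=cI+R_i/2$. Both $\hat P_i$ and $\hat Q_i$ have angle at most $\arctan(\theta/(2c))=\theta/2$. Since $Z$ is skew-symmetric,
$$q(J):=\langle J(0),\hat{\mathcal L}_0J\rangle+\langle J'(0),\hat{\mathcal L}_1J\rangle=\sum_i\Bigl(c\|J(t_i)\|^2+\int_0^{t_i}\langle J',R_iJ\rangle\,\mathrm ds\Bigr).$$
The corresponding expression for $\mathcal L$ has $\langle J(t_i),C_iJ(t_i)\rangle$ in place of $c\|J(t_i)\|^2$. Thus $\mathcal LJ=0$ implies $q(J)\le0$, and it suffices to show that $q$ is positive definite.

Write $J=J^\circ+a$ with the constant $a:=\hat{\mathcal L}_0J/(Nc)$. Then $\hat{\mathcal L}_0J^\circ=0$. Using $\sum R_i=0$, we find
$$q(J)=q(J^\circ)+2\langle a,\hat{\mathcal L}_0J^\circ\rangle+Nc\|a\|^2=q(J^\circ)+Nc\|a\|^2 .$$
Every element of $\mathcal J$ satisfies
$$J(s)-J(t)=(s-t)\,\Phi\bigl((s-t)Z\bigr)J'(s).\tag{7}$$
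Lemma 3.3 therefore yields
$$q(J^\circ)=\frac1{Nc}\sum_{i,j}\int_{t_j}^{t_i}(s-t_j)\,\bigl\langle J'(s),\hat P_i\hat Q_j\Phi\bigl((s-t_j)Z\bigr)J'(s)\bigr\rangle\,\mathrm ds .$$
By (A1) and (A4), the operator in the integrand has angle at most $\theta+\|Z\|/2<\pi/2$. Hence $q(J^\circ)\ge0$, with equality only if $J'=0$. It follows that $q(J)>0$ unless $J=0$. ∎

Condition (a) places no bound on the real scalar parts of $Z$ and the $R_i$. This is what makes global results possible.

## 4. Global Existence, Uniqueness, and Classification

### 4.1. General Lie Groups

Choose a maximal chain of ideals in $\mathfrak g$. The adjoint action induces irreducible representations $\rho_1,\dots,\rho_m$ of $G$ and $\mathfrak g$ on the successive quotients $V_1,\dots,V_m$. Choose any inner products on these spaces and set
$$|x|:=\max_k\Delta(\rho_k(x)),\qquad\mathfrak s:=\{x\in\mathfrak g:|x|=0\}.$$
The seminorm satisfies $|[x,y]|\le2|x||y|$. For a candidate in $G$, or in a quotient by a normal subgroup whose Lie algebra lies in $\mathfrak s$, we write
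$$\omega:=|\xi|,\qquad\theta:=\max_i|r_i|.$$

The ideal $\mathfrak s$ is split solvable, since it acts on $\mathfrak g$ by real triangular matrices. It also contains every split solvable ideal $\mathfrak h$. Indeed, $[\mathfrak g,\operatorname{rad}\mathfrak g]$ acts as zero in every finite-dimensional irreducible representation [1, Chapter I, §5.3]. For $x\in\mathfrak h$, the operator $\rho_k(x)$ thus commutes with $\rho_k(\mathfrak g)$. It has a real eigenvalue, so it is scalar by Schur's lemma.

Let $S$ be the identity component of the subgroup acting by scalars on every $V_k$. It is closed and normal, with Lie algebra $\mathfrak s$. In this subsection, **we assume that $S$ is simply connected**. This excludes groups such as the circle, where the seminorm vanishes although geodesics can wind around.

The assumption holds for all simply connected groups and all semisimple groups. It also holds for $\mathrm{SE}(n)$, $\mathrm{GL}^+(n)$, and the connected groups of similarities and affine maps. In these four cases, $S$ consists of the translations and positive scalings that the group contains.

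**Lemma 4.1.** *Above every LS fit in $G/S$ with $\omega+3\theta<\pi/2$, there is exactly one LS fit in $G$. It is found by solving $\ell$ linear systems, where $\ell$ is the derived length of $S$.*

*Proof.* The derived series $S=S_0\supset\dots\supset S_\ell=\{e\}$ consists of closed normal subgroups of $G$, and each $S_j/S_{j+1}$ is a vector group. We lift from $G/S_j$ to $G/S_{j+1}$, which does not change $\omega$ or $\theta$.

By the Jordan–Hölder theorem, each composition factor of $\mathfrak s_j/\mathfrak s_{j+1}$ is isomorphic to some $V_k$. Lemma 3.4(a) shows that $(Z,R_i)$ is regular on each factor, and hence on $\mathfrak s_j/\mathfrak s_{j+1}$. Lemma 3.1 gives a unique lift. ∎

**Theorem 4.2 (Existence and uniqueness modulo $S$).** *Let $S$ be simply connected.*

1. *Every data set has at most one LS fit with $\omega+3\theta<\pi/4$.*
2. *Such a fit exists if $f_i\in h\exp(y_i)S$ for some $h\in G$ and $y_1,\dots,y_N\in\mathfrak g$ with $|y_i|\le\sigma/60$.*

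*Proof.* 1. Map two such fits by $\rho_k$ into the algebra $\operatorname{End}(V_k)$, equipped with the Frobenius inner product. The operators of Lemma 3.2 satisfy $\Delta(Z)\le\omega+\tilde\omega$ and $\Delta(R_i)\le\theta+\tilde\theta$. They are regular by Lemma 3.4(a), so the two images coincide.

As this holds for all $k$, the differences $\xi-\tilde\xi$ and $r_i-\tilde r_i$ lie in $\mathfrak s$. Since $g=f_1\exp(-r_1)\exp(-t_1\xi)$, the fits agree in $G/S$. By Lemma 4.1, they agree in $G$.

2. By Proposition 2.3 and Lemma 4.1, we may take $h=e$ and work in $G/S$, where $|\cdot|$ is a norm. Set $\epsilon:=\sigma/60$ and $s_i:=t_i-\bar t$. Let $B$ be the compact convex set of pairs $(x,\xi)$ with
$$|x|\le2\epsilon,\qquad|\xi|\le2\epsilon/\sigma=1/30 .$$
On $B$, we have $|y_i|+|x|+|s_i\xi|\le\delta_i:=3\epsilon+|s_i|/30$. These numbers satisfy
$$\delta_i<0.06,\qquad\frac1N\sum_i\delta_i^2\le25\epsilon^2 .$$

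Define $r_i$ by the Baker–Campbell–Hausdorff series of $\exp(-s_i\xi)\exp(-x)\exp(y_i)$. Its terms of degree at least two are Lie polynomials. In each $\rho_k$, they are therefore unchanged when scalars are subtracted from the three arguments. The usual majorant $-\log(2-e^\delta)$ gives convergence and
$$|r_i-(y_i-x-s_i\xi)|\le-\log(2-e^{\delta_i})-\delta_i\le1.1\,\delta_i^2 .$$
In particular, $|r_i|\le1.07\,\delta_i$. By analytic continuation from small arguments, the $r_i$ are residuals of the geodesic $\exp(x)\exp((t-\bar t)\xi)$ in $G/S$. Furthermore,
$$\Bigl|\int_0^{s_i}e^{s\,\mathrm{ad}_\xi}r_i\,\mathrm ds-s_ir_i\Bigr|\le s_i^2|\xi|e^{2|\xi|}|r_i|\le1.2\,\delta_i^2 .$$

Consider the continuous map
$$(x,\xi)\mapsto\Bigl(x+\frac1N\sum_ir_i,\ \ \xi+\frac1{N\sigma^2}\sum_i\int_0^{s_i}e^{s\,\mathrm{ad}_\xi}r_i\,\mathrm ds\Bigr).$$
We have $\sum s_i=0$, $\sum s_i^2=N\sigma^2$, and $|\sum s_iy_i|\le N\sigma\epsilon$. The two components therefore have norms at most
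$$\epsilon+27.5\,\epsilon^2\le2\epsilon\qquad\text{and}\qquad\frac{\sigma\epsilon+57.5\,\epsilon^2}{\sigma^2}\le\frac{2\epsilon}\sigma .$$
Brouwer's theorem gives a fixed point in $B$. After shifting time back, it is an LS fit with $\omega\le1/30$ and $\theta<0.07$. ∎

The constants in this theorem are not claimed to be optimal. For rigid-body motions, we can do much better.

### 4.2. Rotations and Rigid-Body Motions

On $\mathfrak{so}(3)$ and $\mathfrak{se}(3)$, the standard inner products make $|x|$ the angular speed of $x$. Thus $\omega$ is the angle swept during $[0,1]$, and $\theta$ is the largest residual angle. Translations contribute to neither.

**Theorem 4.3 (Rigid-body motions).** *Let $G$ be $\mathrm{SO}(3)$ or $\mathrm{SE}(3)$.*

1. *Every data set has at most one LS fit with*
$$\omega+2\theta<\pi.\tag{8}$$
2. *Data in $\mathrm{SE}(3)$ have such a fit if and only if their rotation parts do. The translation part is then the solution of an invertible $6\times6$ linear system.*
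3. *Such a fit exists if the rotation parts have a candidate whose angles $\omega_0,\theta_0$ satisfy $\omega_0+13\,\theta_0/\sigma<\pi$.*
4. *Part 1 fails if (8) is replaced by $a\omega+b\theta<\pi$ with $a<1$ or $b<2$.*

*Proof.* We begin with part 2. On the translation subgroup, $Z$ and the $R_i$ are skew-symmetric with $\|Z\|=\omega$ and $\|R_i\|\le\theta$. By Lemmas 3.1 and 3.4(b), every fit in SO(3) that satisfies (8) has exactly one lift. This proves part 2 and reduces parts 1 and 3 to SO(3).

We use the double cover of SO(3) by the unit quaternions $S^3\subset\mathbb H$, with spherical distance $d$. An element $x\in\mathfrak{so}(3)$ corresponds to an imaginary quaternion of length $|x|/2$.

For part 1, lift the geodesics of two fits satisfying (8) to $S^3$, and set $D:=\gamma^{-1}\tilde\gamma$. Then $D(t_i)=\pm e^{r_i}e^{-\tilde r_i}$ lies within distance $(\theta+\tilde\theta)/2$ of $\pm1$. The length of $D$ on $[0,1]$ is at most $(\omega+\tilde\omega)/2$. If both signs occurred, we would get
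$$\pi=d(1,-1)\le\tfrac12(\omega+\tilde\omega)+\theta+\tilde\theta<\pi .$$
After replacing $\tilde\gamma$ by $-\tilde\gamma$ if necessary, we thus have two LS fits of the same data in $\mathbb H$. The operators of Lemma 3.2 are skew-symmetric, with $\|Z\|\le(\omega+\tilde\omega)/2$ and $\|R_i\|\le(\theta+\tilde\theta)/2$. They are regular by Lemma 3.4(b), so the fits coincide.

For part 3, lift the given candidate to $S^3$. This yields a geodesic $\gamma_0$ and lifted data with $d(\gamma_0(t_i),f_i)\le\theta_0/2$. Let $\gamma$ minimize $\sum_i d(\gamma(t_i),f_i)^2$ over the compact set of geodesics with $\omega\le\pi$, and give it the shortest residuals. For $D:=\gamma^{-1}\gamma_0$, minimality and the triangle inequality give
$$\frac1N\sum_id(D(t_i),1)^2\le\theta_0^2 .$$

The curve $D$ satisfies $D'=-ZD$, where $ZX=\xi X-X\xi_0$ is skew-symmetric of norm at most $\pi$. It therefore has constant speed $\nu$. By (7) and the eigenvalue formula in the proof of (A4), $\|D(s)-D(t)\|\ge\frac2\pi\nu|s-t|$ on $[0,1]$. Hence
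$$\Bigl(\frac{2\nu\sigma}\pi\Bigr)^2\le\frac1{2N^2}\sum_{i,j}\|D(t_i)-D(t_j)\|^2\le\frac1N\sum_i\|D(t_i)-1\|^2\le\theta_0^2 .$$

From $D'=D\xi_0-\xi D$, we get $\omega\le\omega_0+2\nu$. Some $D(t_i)$ lies within distance $\theta_0$ of $1$, so all of them lie within $\theta_0+\nu$. This gives $\theta\le3\theta_0+2\nu$. Since $\sigma\le1/2$,
$$\omega+2\theta\le\omega_0+6\theta_0+6\nu\le\omega_0+(3+3\pi)\,\theta_0/\sigma<\pi .$$
The minimizer is thus interior, and no data point lies in the corresponding cut locus. By Proposition 2.3, it is an LS fit, and so is its image in SO(3).

For part 4, let $x\in\mathfrak{so}(3)$ have $|x|=1$, and set $f:=\exp(\pi x)$. The data $(e,0),(f,1)$ have the two fits $\exp(\pm\pi tx)$, both with $(\omega,\theta)=(\pi,0)$. If $e$ and $f$ are both observed at each of the times $0$ and $1$, the constant geodesics $\exp(\pm\pi x/2)$ are fits with $(\omega,\theta)=(0,\pi/2)$. ∎

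**Remark 4.4.** Applying Lemma 3.2 to $\mathbb R^{n\times n}$ gives uniqueness under $\omega+2\theta<\pi/2$ on every closed subgroup of $\mathrm{SO}(n)$, with angles measured in the operator norm. This covers Riemannian least squares on all compact connected groups with bi-invariant metrics. By Lemma 3.1, the same bound holds on $\mathrm{SE}(n)$.

### 4.3. Groups on Which Regression Is Always Well Posed

It remains to show that concentration is necessary outside the classes named in the introduction. We first construct sampling times for which the lifting operator is singular.

**Lemma 4.5.** *Let $\operatorname{Re}z_0>0$. Let $F=F^{\rm BI}$, or let $F=F^{\rm LS}$ and $z_0\notin\mathbb R$. Then there are $\kappa>0$ and times $t_1,\dots,t_N\in[0,1]$, not all equal, such that $z:=\kappa z_0$ satisfies*
$$\sum_iF(t_i,z)\bigl(e^{(1/2-t_i)z}-1\bigr)=0.\tag{9}$$

*Proof.* We use pairs of times $\frac12\pm s$ with $s\in[\frac18,\frac14]$. For fixed $z$, the entries of $F^{\rm LS}$ are linear combinations of $1$ and $e^{tz}$. Those of $F^{\rm BI}$ are constant multiples of $e^{tz/2}\alpha(1-t)$ and $e^{tz/2}\alpha(t)$, where $\alpha(t):=t^2/\sinh(tz/2)$. A pair therefore contributes $\varphi(s)w$ to (9), where $w\in\mathbb C^2$ does not depend on $s$ and
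$$\varphi^{\rm LS}(s)=\sinh^2\frac{sz}2,\qquad\varphi^{\rm BI}(s)=\sinh\frac{sz}2\,\Bigl(\alpha\bigl(\tfrac12+s\bigr)-\alpha\bigl(\tfrac12-s\bigr)\Bigr).$$
We must show that $0$ belongs to the set $\Gamma$ of nonempty finite sums of values of $\varphi$.

If $z_0$ is real, choose $\kappa$ with $\cosh(z/4)=4$. Then $\sinh(3z/8)=9\sinh(z/8)$, so $\varphi^{\rm BI}(1/4)=0$.

Now let $z_0\notin\mathbb R$. As $\kappa\to\infty$, uniformly in $s$,
$$\varphi^{\rm LS}(s)=\tfrac14e^{sz}(1+o(1)),\qquad\varphi^{\rm BI}(s)=-\bigl(\tfrac12-s\bigr)^2e^{-z/4}e^{sz}(1+o(1)).$$
Fix $\kappa$ so large that $\varphi$ has no zero and its argument changes by more than $2\pi$. Then $\varphi$ meets all four half-axes. Hence every complex number lies within a fixed distance $C$ of $\Gamma$.

The curve $\varphi$ lies in no straight line, so $(s,s')\mapsto\varphi(s)+\varphi(s')$ has an invertible differential at some interior point. Thus $\Gamma$ contains a disc with some center $p$ and radius $\delta>0$. Being closed under addition, it contains the disc with center $np$ and radius $n\delta$ for every $n\ge1$. Choose $n$ with $n\delta>C$ and $u\in\Gamma$ with $|u+np|\le C$. Then $-u\in\Gamma$, and so $0\in\Gamma$. ∎

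**Theorem 4.6 (Classification).** *Let $G$ be a connected Lie group.*

**(a)** *The following are equivalent.*

1. *Every data set has exactly one LS fit.*
2. *Every data set has at most one LS fit.*
3. *$G$ is simply connected and split solvable.*

*In this case, the fit is found by solving $\ell$ linear systems, where $\ell$ is the derived length of $G$.*

**(b)** *Let $\exp$ be bijective, so that the estimator of [14] is defined on all of $G$. Then $G$ is simply connected, and the following are equivalent.*

1. *Every data set has exactly one BI fit.*
2. *Every data set has at most one BI fit.*
3. *$G$ is nilpotent.*

*In this case, the iteration of [14] converges to the fit from every starting point whenever $0<\lambda<2/\mu_{\max}$. Its error in logarithmic coordinates is $O(\beta^n)$ for every $\beta$ with*
$$\beta_0:=\max\{|1-\lambda\mu_{\min}|,|1-\lambda\mu_{\max}|\}<\beta<1 .$$

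*Proof.* *Sufficiency in (a).* If $G$ is simply connected and split solvable, then $S=G$. The trivial group $G/S$ has exactly one fit, and Lemma 4.1 applies.

*Sufficiency in (b).* Let $G$ be nilpotent. It is simply connected by Lemma 2.1. We use induction on the dimension. The center $A=\exp\mathfrak a$ is a vector group, and $G/A$ is simply connected and nilpotent. By Lemma 3.1(3), the lifting operator is $\mathbf H\otimes I$ in the coordinates $(J(0),J(1))$. It is invertible, so the unique fit in $G/A$ has a unique lift.

Let $\Psi:\mathfrak g^2\to\mathfrak g^2$ be the update map in logarithmic coordinates, and let $\hat{\mathbf x}$ represent the fit. The map $\Psi$ is smooth and covers the update map of $G/A$. Adding $\mathbf a=(a_0,a_1)\in\mathfrak a^2$ to its argument leaves $\mathrm{ad}_\xi$ unchanged and subtracts $(1-t_i)a_0+t_ia_1$ from $r_i$. Hence
$$\Psi(\mathbf x+\mathbf a)=\Psi(\mathbf x)+(I-\lambda\mathbf H\otimes I)\,\mathbf a .$$
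Write the error of the $n$-th iterate as $\mathbf x_n-\hat{\mathbf x}=\mathbf u_n+\mathbf a_n$, with $\mathbf a_n\in\mathfrak a^2$ and $\mathbf u_n$ in a fixed complement. By induction, $\mathbf u_n=O(\beta^n)$. Therefore $\|\mathbf a_{n+1}\|\le\beta_0\|\mathbf a_n\|+O(\beta^n)$, which gives $\mathbf a_n=O(\beta^n)$.

*Necessity.* Assume condition 2. In case (a), two logarithms of an element $f$ would give two fits of the data $(e,0),(f,1)$. Thus $\exp$ is injective in both cases, and Lemma 2.1 applies.

Suppose that condition 3 fails. Then some $\mathrm{ad}_x$ has an eigenvalue $z_0$ that is nonreal in case (a) and, by Engel's theorem, nonzero in case (b). It is not purely imaginary. Replacing $x$ by $-x$ if necessary, we may assume $\operatorname{Re}z_0>0$. Take $\kappa$ and $\mathbf t$ from Lemma 4.5, and set
$$\xi:=\kappa x,\qquad f_i:=\exp(t_i\xi).$$
Then $\mathbf c=(e,\xi,\mathbf 0)$ is a fit.

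Let $G=G_0\supset\dots\supset G_\ell=\{e\}$ be the derived series. Let $\mathcal L^{(j)}$ be the operator of Lemma 3.1 for lifting the image of $\mathbf c$ from $G/G_j$ to $G/G_{j+1}$. The number $z=\kappa z_0$ is an eigenvalue of $\mathrm{ad}_\xi$ on some quotient $\mathfrak g_j/\mathfrak g_{j+1}$, with a complex eigenvector $v$. By Lemma 3.1(3) and (9), the nonzero field
$$J(t)=\bigl(e^{(1/2-t)z}-1\bigr)v$$
lies in the kernel of the complexification of $\mathcal L^{(j)}$.

Let $k$ be the largest index for which $\mathcal L^{(k)}$ is singular. A line in its kernel gives a continuous family of distinct fits $\mathbf c_\tau$ in $G/G_{k+1}$, where $\mathbf c_0$ is the image of $\mathbf c$.

We lift this family through the remaining steps $j>k$. At each step, choose candidates above $\mathbf c_\tau$ that depend continuously on $\tau$ and equal the image of $\mathbf c$ at $\tau=0$. There, $\Phi(R_i)=I$ and $\mathcal L^{(j)}$ is invertible. Invertibility persists for small $\tau$, so Lemma 3.1 gives a continuous family of lifted fits through the image of $\mathbf c$. We end with infinitely many fits in $G$, contradicting condition 2. ∎

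**Example 4.7.** Let $G$ be the group of maps $x\mapsto ax+b$ with $a>0$. Observe the identity at time $1/4$ and the scaling by $(4+\sqrt{15})^2\approx62$ at time $3/4$. This is the real case of Lemma 4.5, so these two points have a whole line of BI fits. In contrast, every data set in this group has exactly one LS fit.

Finally, the classification shows that the subgroup along which Theorem 4.2 imposes no restriction cannot be enlarged.

**Corollary 4.8.** *Let $H$ be a connected normal Lie subgroup of $G$. If every data set in $H$ has at most one LS fit in $H$, then $H\subseteq S$.*

*Proof.* By Theorem 4.6(a), the Lie algebra of $H$ is a split solvable ideal. It is therefore contained in $\mathfrak s$. ∎

## References

1. N. Bourbaki, *Lie Groups and Lie Algebras, Chapters 1–3*, Springer, 1989.
2. P. Buser and H. Karcher, *Gromov's almost flat manifolds*, Astérisque 81 (1981).
3. M. Clausel, J. Diehl, R. Mignot, L. Schmitz, N. Sugiura, and K. Usevich, *The barycenter in free nilpotent Lie groups and its application to iterated-integrals signatures*, arXiv:2305.18996.
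4. J. Dixmier, *L'application exponentielle dans les groupes de Lie résolubles*, Bull. Soc. Math. France 85 (1957).
5. P. T. Fletcher, *Geodesic regression and the theory of least squares on Riemannian manifolds*, Int. J. Comput. Vis. 105 (2013), 171–185.
6. K. Gustafson, *The angle of an operator and positive operator products*, Bull. Amer. Math. Soc. 74 (1968).
7. M. Hanik and C. von Tycowicz, *Bi-invariant geodesic regression: existence, uniqueness, and convergence*, arXiv:2609.31526.
8. F. Hansen, *Geodesic regression*, arXiv:2005.01326.
9. J. W. Helton, I. Klep, and S. McCullough, *Proper analytic free maps*, J. Funct. Anal. 260 (2011), 1476–1490.
10. J. Hilgert and K.-H. Neeb, *Structure and Geometry of Lie Groups*, Springer, 2012.
11. J. E. Pascoe, *The inverse function theorem and the resolution of the Jacobian conjecture in free analysis*, arXiv:1303.6011.
12. X. Pennec and V. Arsigny, *Exponential barycenters of the canonical Cartan connection and invariant means on Lie groups*, in *Matrix Information Geometry*, Springer, 2013.
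13. M. Saito, *Sur certains groupes de Lie résolubles*, Sci. Papers Coll. Gen. Ed. Univ. Tokyo 7 (1957).
14. J. Schade, C. von Tycowicz, and M. Hanik, *Bi-invariant geodesic regression with data from the Osteoarthritis Initiative*, arXiv:2502.11826.
15. H. Wielandt, *Topics in the Analytic Theory of Matrices*, lecture notes, University of Wisconsin, 1967.
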